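# Two-Sample Tests from a Single Pair of Inhomogeneous Random Graphs: Optimality in Unitarily Invariant Norms and Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-sample testing for inhomogeneous Erdős–Rényi (IER) models when only one graph is observed from each model. Suppose the $n\times n$ edge-probability matrices $P,Q$ have entries at most $\rho\ge1/n$, and let $j$ be the largest even integer with $n\rho^{j/2}\ge1$. For every unitarily invariant norm $\Phi$, we find the minimax radius for testing $P=Q$ against $\Phi(P-Q)\ge\varepsilon$, up to constants depending only on $j$ and the error probability. It is the maximum of $\Phi$ over the intersection of two Schatten balls, of orders $j$ and $j+2$. Two signed cycle counts attain it for all $\Phi$ at once. We deduce the optimal radius in every Schatten norm at every sparsity level $\rho\geq 1/n$, with no logarithmic loss. The tests have guaranteed level in finite samples and need no knowledge of $\rho$. For the operator norm, this answers a question of Ghoshdastidar, Gutzeit, Carpentier and von Luxburg. The main ingredient is a lower bound in which the bulk of the spectrum of $P-Q$ conceals its large eigenvalues.

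## 1 INTRODUCTION

Large networks are seldom observed repeatedly. A study of molecular interactions typically yields one network per experimental condition, and a social network has one state before an intervention and one after it. Deciding whether two such networks have the same distribution is a two-sample problem with one observation per sample. We study it in a model that assumes independent edges and no other structure.

**Definition 1.1.** [6] Let $P=((p_{uv}))\in[0,1]^{n\times n}$ be symmetric with zero diagonal. We write $G\sim\mathrm{IER}(P)$ if each pair $\{u,v\}$ is an edge of $G$ independently with probability $p_{uv}$. The set of such matrices with all entries at most $\rho$ is denoted by $\mathcal P(\rho)$.

Chatterjee, Saha, Dan and Bhattacharya [7] found the number $m$ of graphs per population needed to detect a difference in the entrywise $L_r$ norm, for integers $r$ and for $1\le r<2$. Dan [9] proved their conjecture for the remaining $r$. Their statistic multiplies the observed differences at one edge over $r$ independent groups of graphs, so it needs repeated observations.

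With $m=1$, no test works in any entrywise norm. To see this, set

$$q_{uv}=\rho/2,\qquad p_{uv}\in\{0,\rho\}\ \text{ independently and uniformly}.\tag{1}$$

Then $P-Q$ is within a factor 2 of the largest possible difference in each such norm. Yet a graph drawn from the random $P$ has exactly the law $\mathrm{IER}(Q)$.

Spectral differences can still be visible. Ghoshdastidar et al. [12] showed that for $m=1$ the radius in the operator norm is of order $\sqrt{n\rho}$, whereas the Frobenius norm admits no nontrivial test. Their optimal operator norm test needs $\rho$, and their adaptive test loses a logarithm. They asked whether a test can be both optimal and adaptive.

In this paper we treat all norms that depend only on the singular values. Given independent $G\sim\mathrm{IER}(P)$ and $H\sim\mathrm{IER}(Q)$ with $P,Q\in\mathcal P(\rho)$, we test

$$H_0:P=Q\quad\text{versus}\quad H_1:\Phi(P-Q)\ge\varepsilon,\tag{2}$$

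where $\Phi$ is a unitarily invariant norm. Examples are the Ky Fan norms and the Schatten norms. Throughout, $\|M\|_r$ denotes the *Schatten* norm, that is, the $\ell_r$ norm of the singular values of $M$. We put $d=n\rho$ and assume $d\ge1$.

### 1.1 Summary of Results

#### 1.1.1 Optimal Separation Radii

The risk of a test $\phi=\phi(G,H)\in\{0,1\}$ for (2) is

$$\sup_{P=Q}\mathbb P(\phi=1)+\sup_{\Phi(P-Q)\ge\varepsilon}\mathbb P(\phi=0).$$

Both suprema are over $P,Q\in\mathcal P(\rho)$, and an empty supremum is zero.

**Definition 1.2.** Fix $\eta\in(0,1)$. The *minimax radius* $\varepsilon^*(\Phi)$ is the infimum of those $\varepsilon$ for which some test has risk at most $\eta$.

Let $j=j(n,\rho)$ be the largest even integer with $n\rho^{j/2}\ge1$, and let $j=\infty$ if $\rho=1$. Writing $\Phi(s)=\Phi(\operatorname{diag}s)$ for a vector $s$, define

$$\mathcal K=\left\{s\in\mathbb R^n:\ \|s\|_j\le\rho n^{1/2+1/j},\ \ \|s\|_{j+2}\le\sqrt d\right\},\qquad \varepsilon_\Phi=\max_{s\in\mathcal K}\Phi(s).\tag{3}$$

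- For every unitarily invariant norm, $\varepsilon^*(\Phi)\asymp\varepsilon_\Phi$, with constants depending only on $j$ and $\eta$ (Theorem 2.1). This settles the problem whenever $\rho\le n^{-c}$ for a fixed $c>0$.
- For each fixed Schatten norm, we obtain the radius for all $\rho\in[1/n,1]$ (Theorems 2.2 and 2.3). For even $r$ it is $\max\{\sqrt d,\rho n^{1/2+1/r}\}$. For $j<r<j+2$ it can exceed this expression by a power of $n$.

#### 1.1.2 Adaptivity and Consistency

Our tests control the Type I error for every $n$ and every $P=Q$. The operator norm test is optimal without knowledge of $\rho$, which answers the question in [12]. We also give a power guarantee for each individual pair $(P,Q)$ (Theorem 3.1). For the Schatten 4-norm, this guarantee is optimal under every entrywise bound on $P$ and $Q$, however inhomogeneous (Theorem 3.2).

### 1.2 Related Work on Cycle Counts and Spectral Norms

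Signed cycles are an established tool for testing block models [4, 14]. The closest two-sample work is that of Jin, Ke, Luo and Ma [15], who use signed cycles in the difference of two networks under a degree-corrected mixed-membership model. Other tests for a single pair of graphs appear in [13, 23]. Cycle sums have also been used to estimate Schatten norms from sketches, samples and observed entries [19, 17, 16]. Thus the statistic itself is not new. Our contribution is its analysis for arbitrary $P,Q$, together with the matching lower bounds.

Combining statistics of two orders by interpolation is the idea of [9] for entrywise norms. Moment matching, and the special role of even exponents, are familiar from norm estimation [18] and streaming [20]. To our knowledge, minimax radii for (2) were previously available only for the Frobenius and operator norms.

### 1.3 Notation

We write $\theta=P-Q$ and $W=P+Q$. The $\ell_r$ norm of the vector of Euclidean row norms of $M$ is $\|M\|_{r,2}$. Smaller matrices and vectors are padded with zeros when $\Phi$ is applied, and $e_1$ is the first coordinate vector. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. Constants $c,C$ may change between occurrences and never depend on $n$, $\rho$ or $\Phi$.

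### 1.4 Organization

Section 2 introduces the tests and states the minimax results. Section 3 gives the guarantees for individual models. All proofs are in the supplementary materials following the references.

## 2 OPTIMAL SEPARATION RADII

Let $X$ be the adjacency matrix of $G$ minus that of $H$. We replace the product over independent groups in [7] by a product over the edges of a cycle. For even $k\ge4$, define

$$T_k=\sum_{\mathcal C}\prod_{e\in\mathcal C}X_e,\qquad V_k=\sum_{\mathcal C}\prod_{e\in\mathcal C}|X_e|,\qquad \phi_k=\mathbf 1\{T_k^2>V_k/\alpha\}.$$

Here $\mathcal C$ ranges over the $k$-cycles of the complete graph and $\alpha\in(0,1)$ is the level. We set $\phi_2=0$.

The mean of $2kT_k$ is the part of $\operatorname{tr}\theta^k=\|\theta\|_k^k$ that comes from walks without repeated vertices. The other walks are negligible once $\|\theta\|_k\gg\rho n^{1/2+1/k}$. The noise is negligible once $\|\theta\|_k\gg\sqrt d$. These two scales cross between $k=j$ and $k=j+2$, and our main theorem shows that these two cycle lengths suffice.

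**Theorem 2.1.** *Fix an even integer $j\ge2$ and $\eta\in(0,1)$. There are $c,C,n_0>0$, depending only on $j$ and $\eta$, such that the following hold for all $n\ge n_0$, all $n^{-2/j}\le\rho\le n^{-2/(j+2)}$ and every unitarily invariant norm $\Phi$.*

*(a) The test $\max\{\phi_j,\phi_{j+2}\}$ with $\alpha=\eta/4$ has risk at most $\eta$ if $\varepsilon\ge C\varepsilon_\Phi$.*

*(b) Every test has risk greater than $\eta$ if $\varepsilon\le c\,\varepsilon_\Phi$.*

Part (a) is proved in Section B, and part (b) in Sections C and D. For $j=2$, the hard alternatives contain hidden groups of columns that agree up to sign.

For $j\ge4$, the alternatives may need eigenvalues that, on their own, would be detected by shorter cycles. We start from a Gaussian matrix, which is invisible for the same reason as (1). We pull some eigenvalues out of its spectrum and move the rest so that the first $j+1$ power sums stay fixed. The main step is to show that *no* function of the observed graph notices this change. It rests on an identity between derivatives along cycles and divided differences in the eigenvalues.

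Next we specialize to Schatten norms, where no restriction on $j$ is needed.

**Theorem 2.2.** *Fix $1\le r<\infty$ and $\eta\in(0,1)$. For all large $n$ and all $\rho\in[1/n,1]$, with $j=j(n,\rho)$,*

$$\varepsilon^*(\|\cdot\|_r)\asymp\begin{cases}\rho n^{1/2+1/r},& r\le j,\\[2pt] \sqrt d\,\big(n\rho^{j/2}\big)^{(j+2-r)/(2r)},& j<r<j+2,\\[2pt] \sqrt d,& r\ge j+2.\end{cases}$$

*The constants depend only on $r$ and $\eta$. The radius is attained by the test $\max\{\phi_k:k\text{ even},\ k<r+2\}$ with $\alpha=\eta/(r+2)$, which runs in polynomial time and does not use $\rho$.*

**Remark 2.1.** For entrywise norms, the formula for integer $r\geq2$ extends to all real $r\geq2$ [7, 9]. Here the formula for even $r$ does not extend. For $\rho=n^{-2/3}$ and $r=3$ it would give $n^{1/6}$, but the radius is $n^{2/9}$. For $\rho=n^{-2/5}$ and $r=5$ it would give $n^{3/10}$, but the radius is $n^{8/25}$. This behaviour is specific to one observation. With $m\ge2$ graphs per population, the Frobenius upper bound and operator norm lower bound of [12] give the radius $\sqrt{d/m}$ for all $r\ge2$.

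For the operator norm, let $\Delta=\max_u\sum_v|X_{uv}|$ and

$$\phi_\infty=\mathbf 1\left\{\|X\|_\infty>C_0\left(\sqrt\Delta+\sqrt{\log(n/\alpha)}\right)\right\},$$

where $C_0$ is the absolute constant in fact (F2) of Section A.

**Theorem 2.3.** *Fix $\eta\in(0,1)$ and consider (2) in the operator norm. There are $c,C>0$, depending only on $\eta$, such that the following hold for all large $n$ and all $\rho\in[1/n,1]$.*

*(a) The test $\max\{\phi_4,\phi_\infty\}$ with $\alpha=\eta/4$, which does not use $\rho$, has risk at most $\eta$ if $\varepsilon\ge C\sqrt d$.*

*(b) Every test has risk greater than $\eta$ if $\varepsilon\le c\sqrt d$.*

Part (b) is due to [12]. Part (a) answers the question in Section 5.2 of the arXiv version of that paper.

**Remark 2.2.** One test attains all these radii. Run $\phi_\infty$ at level $\eta/4$ and each $\phi_k$ at level $2^{-k}\eta$, and reject if any of them rejects.

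For arbitrary $\Phi$ and $\rho$, Section E also gives

$$\rho\sqrt n\,\Phi(I)\lesssim\varepsilon^*(\Phi)\lesssim\sqrt d\,\Phi(I).\tag{4}$$

This is sharp when $\rho$ is bounded below. The case we do not resolve up to constants is that of general norms when $\rho\to0$ more slowly than every power of $n$. There (4) leaves a factor $\rho^{-1/2}=n^{o(1)}$.

## 3 FINITE-SAMPLE PROPERTIES

The cycle tests satisfy a guarantee that involves no sparsity class.

**Theorem 3.1.** *Let $k\ge4$ be even and $\alpha\in(0,1)$.*

*(a) For every $n$ and every $P=Q$, each of $\phi_k$ and $\phi_\infty$ rejects with probability at most $\alpha$.*

*(b) There is $C=C(k,\alpha)$ such that $\phi_k$ rejects with probability at least $1-\alpha$ whenever*

$$\|P-Q\|_k>C\left(\|P+Q\|_k^{1/2}+\|P-Q\|_{k,2}\right).\tag{5}$$

The first term in (5) is the Schatten counterpart of the consistency condition in [7, Theorem 3.2]. The second is the cost of having one observation. For $k=4$, the two terms give the exact order of the radius for every profile of edge probabilities.

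**Theorem 3.2.** *Let $\Omega\in[0,1]^{n\times n}$ be symmetric with zero diagonal. Replace $\mathcal P(\rho)$ in Definition 1.2 by the set of edge-probability matrices bounded entrywise by $\Omega$. Then, with constants depending only on $\eta$,*

$$\varepsilon^*(\|\cdot\|_4)\asymp\min\left\{\|\Omega\|_4,\|\Omega\|_4^{1/2}\right\}+\|\Omega\|_{4,2}.$$

Theorem 3.1 is proved in Section B and Theorem 3.2 in Section E.

---

# SUPPLEMENTARY MATERIALS

## A STANDARD FACTS

**(F1) Matrix norms** [5]. We have $\Phi(AMB)\le\|A\|_\infty\Phi(M)\|B\|_\infty$. Passing to a submatrix or to the diagonal does not increase $\Phi$. On vectors, $\Phi$ is monotone in the absolute values of the coordinates. If $s_1\ge\dots\ge s_n\ge0$, then $\Phi(s_1,\dots,s_K)\ge(K/n)\Phi(s)$. Schatten norms satisfy Hölder's inequality, and $\|M\|_{r,2}\le\|M\|_r$ for $r\ge2$.

**(F2) Random matrices** [3, Theorem 1.1, Corollary 3.12 and Remark 3.13]. Let $Y$ be a real symmetric $n\times n$ matrix with independent centred entries on and above the diagonal, and put $\sigma^2=\max_u\sum_v\mathbb EY_{uv}^2$. If $|Y_{uv}|\le2$, then

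$$\mathbb P\left(\|Y\|_\infty>C_0\big(\sigma+\sqrt{\log(n/\alpha)}\big)\right)\le\alpha.$$

If instead the entries are Gaussian with variances at most 1, then $(\mathbb E\|Y\|_\infty^q)^{1/q}\le C(\sigma+\sqrt{\log n}+\sqrt q)$ for $q\geq1$. This form also uses Gaussian concentration.

**(F3) Poincaré inequalities.** For a Haar unitary $U\in\mathrm U(n)$, $\operatorname{Var}f(U)\le(C/n)\,\mathbb E|\nabla f(U)|^2$ in the Hilbert–Schmidt metric [21, Chapter 5]. For a function of a standard Gaussian vector and $q\ge2$, $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\||\nabla f|\big\|_{L^q}$ [22].

**(F4) Le Cam's method.** Fix $Q$ and let $P$ be random, both in the model class. Suppose that $\Phi(P-Q)\ge\varepsilon$ with probability at least $1-\delta$, and that the marginal law of $G$ is within total variation distance $\delta$ of $\mathrm{IER}(Q)$. Then every test has risk at least $1-2\delta$. We always take $\delta=(1-\eta)/3$. The distance is at most $\sqrt{\chi^2}$, where

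$$1+\chi^2=\mathbb E\prod_{u<v}\left(1+\frac{\theta_{uv}\theta'_{uv}}{q_{uv}(1-q_{uv})}\right)\tag{6}$$

and $\theta'$ is an independent copy of $\theta$.

## B PROOFS OF THE UPPER BOUNDS

**Lemma B.1.** *For even $k\ge4$, $\big|2k\,\mathbb ET_k-\|\theta\|_k^k\big|\le k!\,\|\theta\|_{k,2}\|\theta\|_k^{k-1}$.*

*Proof.* For a partition $\pi$ of $\{1,\dots,k\}$, let $t_\pi$ be the sum of $\theta_{i_1i_2}\cdots\theta_{i_ki_1}$ over tuples that are constant on the blocks of $\pi$. Möbius inversion gives $2k\,\mathbb ET_k=\sum_\pi\mu_\pi t_\pi$ with $\sum_\pi|\mu_\pi|=k!$. The partition into singletons contributes $\|\theta\|_k^k$.

Any other $\pi$ identifies two positions. After a rotation, these are $1$ and $1+a$ with $1\le a\le k/2$. Impose every further equality by the identity $\mathbf 1\{i=i'\}=\mathbb E\,\epsilon_i\epsilon_{i'}$, using an independent vector of uniform signs for each. Then

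$$t_\pi=\mathbb E\sum_i(D_1\theta R)_{ii}R'_{ii},\qquad R=D_2\theta\cdots D_a\theta,\quad R'=D_{a+1}\theta\cdots D_k\theta,$$

where the $D_l$ are random diagonal sign matrices.

If $a=1$ this vanishes, since $\theta$ has zero diagonal. Otherwise apply Cauchy–Schwarz to $(\theta R)_{ii}$, and then Hölder's inequality to the sum over $i$. Since $k/(a-1)\ge2$, (F1) bounds the sum by

$$\|\theta\|_{k,2}\,\|R\|_{k/(a-1)}\,\|R'\|_{k/(k-a)}\le\|\theta\|_{k,2}\|\theta\|_k^{k-1}.\qquad\square$$

**Lemma B.2.** *For even $k\ge4$, $\operatorname{Var}(2kT_k)\le k^{2k}\sum_{l=1}^k\binom kl\|W\|_k^l\|\theta\|_k^{2(k-l)}$.*

*Proof.* As in [1], colour the vertices independently and uniformly with $k$ colours. Let $D_i$ be the coordinate projection onto colour $i$, and put $X_i=D_iXD_{i+1}$, with indices modulo $k$. Then $2kT_k$ is $k^k$ times the average of $\operatorname{tr}(X_1\cdots X_k)$ over colourings. By convexity, it suffices to bound the variance of this trace for a fixed colouring.

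The matrices $X_i$ are independent and have independent entries. Write $X_i=\theta_i+\xi_i$ with $\theta_i=\mathbb EX_i$, and expand the trace into $2^k$ orthogonal terms. A term with $l\ge1$ centred factors has the form $\operatorname{tr}(\xi_{i_1}R_1\cdots\xi_{i_l}R_l)$. Here $R_a$ is a product of $k_a\ge0$ of the matrices $\theta_i$, and $\sum_ak_a=k-l$.

Since $\operatorname{Var}X_e\le W_e$, the second moment of this term is at most

$$\operatorname{tr}\big(W(R_1\circ R_1)\cdots W(R_l\circ R_l)\big),$$

where $\circ$ is the entrywise product. The matrix $R_a\circ R_a$ is a submatrix of $R_a\otimes R_a$. Hence $\|R_a\circ R_a\|_{k/k_a}\le\|R_a\|_{k/k_a}^2\le\|\theta\|_k^{2k_a}$. Hölder's inequality finishes the proof. $\square$

*Proof of Theorem 3.1.* Suppose $P=Q$. Given the absolute values $|X_e|$, the nonzero $X_e$ are independent uniform signs. Distinct cycles therefore give orthogonal products, and the conditional mean of $T_k^2$ is $V_k$. Markov's inequality proves (a) for $\phi_k$. Applying (F2) conditionally proves it for $\phi_\infty$.

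Now assume (5) with $C\ge2k!$. The two lemmas and the bound $\mathbb E|X_e|\le W_e$ give

$$2k\,\mathbb ET_k\ge\tfrac12\|\theta\|_k^k,\qquad\operatorname{Var}(2kT_k)\le\frac{(2k^2)^k}{C^2}\|\theta\|_k^{2k},\qquad\mathbb EV_k\le\operatorname{tr}W^k\le\frac{\|\theta\|_k^{2k}}{C^{2k}}.$$

For large $C$, part (b) follows from the inequalities of Chebyshev and Markov. $\square$

For $P,Q\in\mathcal P(\rho)$ we have $\|W\|_k\le\|W\|_2\le2d$ and $\|\theta\|_{k,2}\le\rho n^{1/2+1/k}$. So $\phi_k$ has power at least $1-\alpha$ whenever

$$\|\theta\|_k\ge C\max\{\sqrt d,\ \rho n^{1/2+1/k}\}.\tag{7}$$

This also holds, vacuously, for $k=2$ and $C>1$, because $\|\theta\|_2\le d$.

*Proof of Theorem 2.1(a).* The maximum in (7) equals $\rho n^{1/2+1/j}$ for $k=j$ and $\sqrt d$ for $k=j+2$. If $\Phi(\theta)>C\varepsilon_\Phi$, the vector of singular values of $\theta$ lies outside $C\mathcal K$. Then (7) holds for one of these two values of $k$, and the risk is at most $3\alpha$. $\square$

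*Proof of Theorem 2.3(a).* If $\rho\le n^{-1/2}$, then $\rho n^{3/4}\le\sqrt d$. Since $\|\theta\|_4\ge\|\theta\|_\infty$, condition (7) holds with $k=4$.

If $\rho>n^{-1/2}$, then $d\ge\log n$. By Bernstein's inequality and (F2), with probability at least $1-\alpha$ we have both $\Delta\lesssim d$ and $\|X-\theta\|_\infty\lesssim\sqrt d$. On this event $\phi_\infty$ rejects, provided $C$ is large. $\square$

## C THE LOWER BOUND FOR $j=2$

In Sections C and D, all off-diagonal entries of $Q$ equal $\rho/2$. The next proposition proves Theorem 2.1(b) for $j=2$. With $s=\sqrt d\,e_1$, it also gives Theorem 2.3(b).

**Proposition C.1.** *Let $n$ be large, $\rho\in[1/n,1]$, $\|s\|_2\le d$ and $\|s\|_4\le\sqrt d$. Then every test has risk greater than $\eta$ if $\varepsilon\le c(\eta)\Phi(s)$.*

*Proof.* **The prior.** Take disjoint vertex sets $I,J$ of size $N=\lfloor n/2\rfloor$. We may assume that $s$ is nonnegative and decreasing. Keep only the nonzero entries among its first $\lfloor N/4\rfloor$ coordinates. By (F1), this changes $\Phi(s)$ by at most a constant factor. For a small constant $\tau>0$, put

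$$w_a=\frac{s_a^2}{d},\qquad\ell_a=\left\lceil\frac N8\Big(w_a^2+\frac{w_a}d\Big)\right\rceil,\qquad D_a=\tau w_a,\qquad y_a=\frac{D_a}{\ell_a}.$$

Since $\sum_aw_a\le d$ and $\sum_aw_a^2\le1$,

$$\sum_a\ell_a\le\frac N2,\qquad\sum_aD_a^2\le\tau^2,\qquad y_a\le24\tau\rho,\qquad Ny_a^2\ell_a\le8\tau^2.\tag{8}$$

Choose disjoint sets $J_a\subset J$ of sizes $\ell_a$ uniformly at random, and independent uniform signs $\xi_{ua}$ and $t_v$. With $\nu=\frac\rho2(1-\frac\rho2)$, define

$$\theta_{uv}=\theta_{vu}=\sqrt{\nu y_a}\,\xi_{ua}t_v\qquad(u\in I,\ v\in J_a),$$

and set all other entries to zero. For $\tau\le1/48$, (8) gives $Q+\theta\in\mathcal P(\rho)$.

**Separation.** The $I\times J$ block of $\theta$ is $\Xi\operatorname{diag}(\sqrt{\nu D_a})\,O^\top$, where $\Xi=(\xi_{ua})$ and $O$ has orthonormal columns. Multiply it by $\Xi^\top$ on the left and by $O$ on the right. The resulting diagonal entries are $N\sqrt{\nu D_a}\asymp\sqrt{\tau n}\,s_a$. By (F2), $\|\Xi\|_\infty\lesssim\sqrt n$ with probability tending to one. On that event, (F1) gives $\Phi(\theta)\gtrsim\sqrt\tau\,\Phi(s)$.

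**Second moment.** For two independent draws from the prior, put

$$n_{ab}=|J_a\cap J_b'|,\qquad S_{ab}=\sum_{v\in J_a\cap J_b'}t_vt_v',\qquad h_{ab}=\operatorname{artanh}\sqrt{y_ay_b}\le2\sqrt{y_ay_b},$$

and let $B=(h_{ab}S_{ab})$. Given the sets and the signs $t,t'$, the rows in (6) are independent. For $\epsilon=\pm1$ we have $1+\epsilon\tanh h=e^{\epsilon h}/\cosh h$. Hence

$$1+\chi^2=\mathbb EZ^N,\qquad Z=\mathbb E_{\xi,\xi'}e^{\xi^\top B\xi'}\prod_{a,b}(\cosh h_{ab})^{-n_{ab}},$$

where $\xi,\xi'$ are vectors of independent uniform signs.

Write $B=D^{1/2}\Gamma D^{1/2}$ with $D=\operatorname{diag}(D_a)$. Then $|\Gamma_{ab}|\le2n_{ab}/\sqrt{\ell_a\ell_b}$, so $\|\Gamma\|_\infty\le2$ by Cauchy–Schwarz. It follows that $\|B\|_\infty\le2\tau$ and

$$\|B\|_4^4=\operatorname{tr}\big((D\Gamma D\Gamma^\top)^2\big)\le4\|D\Gamma D\|_2^2=4\sum_{a,b}D_aD_bB_{ab}^2.$$

Replacing each sign vector in turn by a Gaussian vector gives

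$$\mathbb E_{\xi,\xi'}e^{\xi^\top B\xi'}\le\det(I-BB^\top)^{-1/2}\le\exp\left(\tfrac12\|B\|_2^2+\tfrac12\|B\|_4^4\right).$$

Using $\log\cosh h\ge h^2/2-h^4/12$ and $y_a\le D_a$, we obtain

$$N\log Z\le\sum_{a,b}\big[\lambda_{ab}(S_{ab}^2-n_{ab})+\mu_{ab}n_{ab}\big],$$

where

$$\lambda_{ab}=\tfrac N2h_{ab}^2(1+4D_aD_b)\le4Ny_ay_b,\qquad\mu_{ab}=10Ny_ay_bD_aD_b.$$

By (8), $\lambda_{ab}\max\{1,n_{ab}\}\le32\tau^2$. If $S$ is a sum of $l$ independent uniform signs and $0\le\lambda l\le1/4$, then

$$\mathbb Ee^{\lambda(S^2-l)}\le e^{4\lambda^2l(l-1)}.$$

This is trivial for $l\le1$, and otherwise follows from $\mathbb Ee^{\lambda S^2}\le(1-2\lambda l)^{-1/2}$. Therefore

$$1+\chi^2\le\mathbb E\exp\sum_{a,b}\big[4\lambda_{ab}^2n_{ab}(n_{ab}-1)+\mu_{ab}n_{ab}\big].$$

Fix the sets $J_a$ and draw the elements of the sets $J_b'$ one at a time. An element of $J_b'$ lands in $J_a$ with conditional probability at most $2\ell_a/N$. It then raises the exponent by $8\lambda_{ab}^2\tilde n_{ab}+\mu_{ab}\le1$, where $\tilde n_{ab}$ is the current overlap.

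By (8) and $\sum_a\tilde n_{ab}\le\ell_b$, the conditional mean of this increment is at most

$$C\sum_a(N\ell_ay_a^2)\,y_b^2\,\tilde n_{ab}+Cy_bD_b\sum_aD_a^2\le C\tau^2y_bD_b.$$

Summed over all draws, these bounds total at most $C\tau^2\sum_bD_b^2\le C\tau^4$. Since $e^x\le1+2x$ on $[0,1]$, we conclude that $1+\chi^2\le e^{C\tau^4}$. Take $\tau$ small and apply (F4). $\square$

## D THE LOWER BOUND FOR $j\ge4$

In this section $d\ge\sqrt n$ and $n$ is large. Let $U$ be a Haar unitary matrix and put $\omega=\sqrt{n/\rho}$. For a complex matrix $Z$ and $u\ne v$, define

$$x_{uv}(Z)=\frac\omega2(Z_{uv}+Z_{vu}),\qquad p_{uv}(Z)=\frac\rho2+\frac\rho4\sin x_{uv}(Z).\tag{9}$$

For Hermitian $Z$ this defines a matrix $P(Z)\in\mathcal P(\rho)$. Our prior will be $P(U\Lambda U^*)$ for a suitable random $\Lambda=\operatorname{diag}(\lambda)$.

### D.1 Cycle polynomials of a rotated sparse matrix

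Let $M$ be a complex symmetric matrix with zero diagonal, independent of $U$. Its entries above the diagonal are independent, and each is the product of a $\mathrm{Ber}(\rho)$ variable and an independent standard complex Gaussian. For multi-indices $\kappa,\kappa'$ on the pairs of vertices,

$$\mathbb E\,M^\kappa\overline{M^{\kappa'}}=\mathbf 1\{\kappa=\kappa'\}\,\rho^{|\operatorname{supp}\kappa|}\,\kappa!\,.\tag{10}$$

Apply (F2) to the real and imaginary parts of $M$, conditionally on the Bernoulli variables. Together with Bernstein's inequality for the maximum degree, this gives

$$\mathbb E\|M\|_\infty^q\le(Cd)^{q/2}\qquad(1\le q\le d).\tag{11}$$

**Lemma D.1.** *Let $6\le k\le4\log n$ and $R(Y)=\sum_bc_b\,Y_{b_1b_2}\cdots Y_{b_kb_1}$, where $b$ runs over $k$-tuples of distinct indices and $c_b\in\mathbb R$. Then, for an absolute constant $C$,*

$$\mathbb E|R(U^*MU)|^2\le(C\rho)^k\sum_bc_b^2.$$

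*Proof.* Put $Y=U^*MU$. We bound the variance and the mean over $U$ separately.

**Step 1: the variance.** Fix $M$. For a set $S$ of directed edges, let $R_S$ be the derivative of $R$ in the variables indexed by $S$, evaluated at $Y$. Along the curve $Ue^{tJ}$, with $J$ skew-Hermitian, $Y$ has derivative $YJ-JY$. So the gradient in $U$ satisfies

$$|\nabla R_S|^2\le4\|M\|_\infty^2\sum_{e\notin S}|R_{S\cup\{e\}}|^2.\tag{12}$$

For $S=\emptyset$, (F3) gives $\operatorname{Var}_UR\le Cn^{-1}\|M\|_\infty^2\sum_e\mathbb E_U|R_{\{e\}}|^2$.

Now let $S$ be a nonempty proper subset of a directed $k$-cycle. It consists of $h(S)$ disjoint paths, with $2h(S)\le k$ endpoints in total. Negating column $a$ of $U$ negates $R_S$ if $a$ is an endpoint, and preserves $R_S$ otherwise.

Take an endpoint $a$ and a non-endpoint $a'$. Rotating these two columns through the angle $\pi$ negates $R_S$, so $R_S$ has mean zero on each such circle of rotations. Apply Wirtinger's inequality on these circles and sum over the $2h(S)(n-2h(S))$ pairs $(a,a')$. Their generators are orthogonal and have squared norm 2. Hence

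$$\mathbb E_U|\nabla R_S|^2\ge h(S)\,(n-2h(S))\,\mathbb E_U|R_S|^2.$$

Combined with (12), this gives

$$\mathbb E_U|R_S|^2\le\frac{8\|M\|_\infty^2}{n\,h(S)}\sum_{e\notin S}\mathbb E_U|R_{S\cup\{e\}}|^2.$$

Iterate until $S$ is a whole cycle $\mathcal C$. Then $R_{\mathcal C}$ is the sum of $c_b$ over the $k$ rotations of that cycle, so $\sum_{\mathcal C}R_{\mathcal C}^2\le k\sum_bc_b^2$. We obtain

$$\operatorname{Var}_UR\le\left(\frac{C\|M\|_\infty^2}n\right)^k\Sigma_k\cdot k\sum_bc_b^2,\qquad\Sigma_k=\sum_{(e_1,\dots,e_k)}\prod_{i=1}^{k-1}\frac1{h(S_i)}.$$

The last sum is over the orderings of the edges of one cycle, and $S_i=\{e_1,\dots,e_i\}$.

We claim that $\Sigma_k\le k4^{k-1}$, by an encoding in the style of Françon and Viennot [11]. Fix $e_1$. The paths of $S_i$ leave $h(S_i)$ gaps, which we number around the cycle starting from $e_1$. Record the gap containing $e_{i+1}$, whether $e_{i+1}$ touches the preceding path, and whether it touches the following path.

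The earlier records determine the cyclic order of $e_1,\dots,e_i$ and their grouping into paths. In particular they determine $h(S_i)$, and the next record has at most $4h(S_i)$ possible values. The full list of records determines the ordering. So the sum of $\prod_i(4h(S_i))^{-1}$ over orderings with a given $e_1$ is at most 1, which proves the claim.

By (11), it follows that $\mathbb E_M\operatorname{Var}_UR\le(C\rho)^k\sum_bc_b^2$.

**Step 2: two trace estimates.** Given the Bernoulli variables, $\operatorname{tr}M^i$ has mean zero. Its gradient in the Gaussian variables has norm at most $Ci\sqrt n\,\|M\|_\infty^{i-1}$. By (F3) and (11),

$$\|\operatorname{tr}M^i\|_{L^{2k/i}}\le\sqrt{kn/d}\;(Cd)^{i/2}\qquad(1\le i\le k).\tag{13}$$

For $i=k$ we need the sharper bound

$$\mathbb E|\operatorname{tr}M^k|^2\le4k\,d^k.\tag{14}$$

By (10), the left side is a sum over closed walks of length $k$. A walk with $f$ distinct edges contributes $\rho^f$ times the number of rooted, directed Euler tours of its multigraph, with parallel edges distinguished.

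Suppose the walk has $k-l$ distinct vertices. There are at most $k^{2l}n^{k-l}$ such walks. A tour is determined by its first directed edge and a pairing of the half-edges at each vertex, so there are at most $2k(2k)^l$ tours.

If the distinct edges contain a cycle, then $f\ge k-l$, and $n^{k-l}\rho^f\le d^{k-l}$. If they form a tree, then $f=k-l-1\le k/2$, and so $l\ge2$. As $n\le d^2$, we then have $n^{k-l}\rho^f=nd^{k-l-1}\le d^{k-l/2}$. The total is thus at most $2kd^k\sum_{l\ge0}(2k^3/\sqrt d)^l$, which proves (14) for large $n$.

**Step 3: the mean.** The Weingarten formula [8] gives $\mathbb E_UR=\psi(M)\sum_bc_b$, where

$$\psi(M)=\sum_{\pi\in\mathfrak S_k}\mathrm{Wg}(\pi\pi_0^{-1})\prod_{\text{cycles }o\text{ of }\pi}\operatorname{tr}M^{|o|}.$$

Here $\pi_0$ is the cyclic shift, and $\mathrm{Wg}$ is the convolution inverse of $\sigma\mapsto n^{k-|\sigma|}$. The length $|\sigma|$ is the least number of transpositions with product $\sigma$.

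Put $w=n/(2k^2)\ge1$. The norm $\sum_\sigma|a(\sigma)|w^{|\sigma|}$ is submultiplicative under convolution, and

$$\sum_{\sigma\ne\mathrm{id}}(w/n)^{|\sigma|}=\prod_{i<k}(1+iw/n)-1\le\tfrac12.$$

A Neumann series therefore gives $\sum_\sigma|\mathrm{Wg}(\sigma)|w^{|\sigma|}\le2n^{-k}$.

If $\sigma=\pi\pi_0^{-1}\ne\mathrm{id}$, then $\pi$ has at most $1+|\sigma|\le2|\sigma|$ cycles. By (13) and Hölder's inequality, its product of traces has $L^2$ norm at most

$$(kn/d)^{|\sigma|}(Cd)^{k/2}\le w^{|\sigma|}(Cd)^{k/2}.$$

For $\pi=\pi_0$ we use (14). Hence $\mathbb E|\psi(M)|^2\le n^{-2k}(Cd)^k$. Since $(\sum_bc_b)^2\le n^k\sum_bc_b^2$, the mean also contributes at most $(C\rho)^k\sum_bc_b^2$. $\square$

### D.2 Power sums control the law of the graph

Fix a function $f$ from graphs to $[0,1]$. Its mean under $\mathrm{IER}(P)$ is a multilinear polynomial $\mathcal F(P)$ in the edge probabilities. For a complex matrix $Z$, define

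$$F(Z)=\mathbb E_U\,\mathcal F\big(P(UZU^*)\big),$$

and write $F(\lambda)=F(\operatorname{diag}\lambda)$.

**Lemma D.2.** *There is an absolute constant $A$ with the following property. Let $\lambda,v\in\mathbb R^n$ with $\|\lambda\|_\infty\le1/(2eA)$, and put $m_i=\sum_av_a\lambda_a^i$. If $m_0=\dots=m_4=0$, then*

$$|\langle\nabla F(\lambda),v\rangle|\le\sum_{i\ge5}(2A)^{i+1}|m_i|+\frac{\|v\|_1}{n^2}.$$

*Proof.* **Step 1: cycle derivatives are divided differences.** The function $F$ is entire and invariant under unitary conjugation. For fixed $Z$, the entire function $J\mapsto F(e^JZe^{-J})$ is constant on skew-Hermitian matrices, and hence constant. So $F$ is invariant under all similarities.

Let $E_{ab}$ denote the matrix units. For distinct $b_1,\dots,b_k$, with $b_{k+1}=b_1$, define

$$g[b_1,\dots,b_k]=\frac{\partial^k}{\partial z_1\cdots\partial z_k}F\Big(\Lambda+\sum_iz_iE_{b_{i+1}b_i}\Big)\Big|_{z=0}.$$

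In particular, $g[a]=\partial F/\partial\lambda_a$.

The perturbation replaces the factor $\prod_i(t-\lambda_{b_i})$ of the characteristic polynomial by $\prod_i(t-\lambda_{b_i})-z_1\cdots z_k$. When the $\lambda_a$ are distinct, expanding the roots to first order in $z_1\cdots z_k$ gives

$$g[b_1,\dots,b_k]=\sum_i\frac{g[b_i]}{\prod_{l\ne i}(\lambda_{b_i}-\lambda_{b_l})}.$$

This is a divided difference. Newton's interpolation formula therefore gives, for distinct $b_1,\dots,b_L$ and any $a$,

$$g[a]=\sum_{k=1}^Lg[b_1,\dots,b_k]\prod_{i<k}(\lambda_a-\lambda_{b_i})+g[b_1,\dots,b_L,a]\prod_{i\le L}(\lambda_a-\lambda_{b_i}).\tag{15}$$

The last term is read as zero if $a$ is one of the $b_i$. By continuity, (15) holds for all real $\lambda$, and all the $g[b]$ are real.

**Step 2: cycle derivatives are bounded on average.** Let $\tilde F(x)$ be $\mathcal F$ regarded as a function of the real variables $x_e$ in (9). Parseval's identity for the product Bernoulli measure gives

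$$\sum_S(\partial_S\mathcal F)^2\prod_{e\in S}p_e(1-p_e)=\mathbb Ef^2\le1.$$

Here $p_e(1-p_e)\ge\rho/16$, and every derivative of $p_e$ in $x_e$ is at most $\rho/4$ in absolute value. By multilinearity, $|\partial^\kappa\tilde F|\le(\rho/4)^{|S|}|\partial_S\mathcal F|$ with $S=\operatorname{supp}\kappa$.

At most $2^k$ multi-indices of degree $k$ have a given support. So for any homogeneous polynomial $\mathcal Q(z)=\sum_\kappa\mathcal Q_\kappa z^\kappa$ of degree $k$, Cauchy–Schwarz and (10) give

$$|\mathcal Q(\partial)\tilde F(x)|^2\le2^k\sum_\kappa\rho^{|\operatorname{supp}\kappa|}|\mathcal Q_\kappa|^2\le2^k\,\mathbb E|\mathcal Q(M)|^2.\tag{16}$$

Regard $\partial=(\partial/\partial x_{uv})$ as a symmetric matrix with zero diagonal. For fixed $U$, differentiating in the direction $UE_{ab}U^*$ applies the operator $\frac\omega2(U^*\partial U)_{ba}$ to $\tilde F$. With $R$ as in Lemma D.1, this gives

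$$\sum_bc_b\,g[b]=(\omega/2)^k\,\mathbb E_U\big[R(U^*\partial U)\tilde F\big]\big(x(U\Lambda U^*)\big).$$

By (16) and Lemma D.1, the square of the left side is at most $(C\omega^2\rho)^k\sum_bc_b^2=(Cn)^k\sum_bc_b^2$. Take $c_b=g[b]$. There are at least $(n/2)^k$ tuples, so for a uniformly random tuple $b$ of distinct indices,

$$\mathbb E_b\,g[b_1,\dots,b_k]^2\le A^{2k}\qquad(6\le k\le4\log n),\tag{17}$$

where $A\ge1$ is absolute.

**Step 3: summation.** Take $L=\lceil3\log n\rceil$. Multiply (15) by $v_a$, sum over $a$, and average over $b$. We have

$$\Big|\sum_av_a\prod_{i<k}(\lambda_a-\lambda_{b_i})\Big|\le\sum_{i<k}\binom{k-1}i\|\lambda\|_\infty^{k-1-i}|m_i|,$$

which vanishes for $k\le5$. By (17), the terms with $k\le L$ contribute at most

$$\sum_{i\ge5}|m_i|\,A^{i+1}(1-A\|\lambda\|_\infty)^{-i-1}\le\sum_{i\ge5}(2A)^{i+1}|m_i|.$$

For each fixed $a$, (17) bounds the average of $|g[b_1,\dots,b_L,a]|$ by $\sqrt n\,A^{L+1}$. So the remainder contributes at most $\|v\|_1A\sqrt n\,e^{-L}\le\|v\|_1/n^2$. $\square$

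### D.3 Proof of Theorem 2.1(b) for $j\ge4$

Let $s\in\mathcal K$ be nonnegative and decreasing, with $\Phi(s)=\varepsilon_\Phi$. We use two small constants, $\tau=\tau(j)$ and $\gamma=\gamma(\eta)$. Put

$$K=\lfloor\tau n\rfloor,\qquad z_a=\frac{\tau s_a}{\rho\sqrt n}\quad(a\le K).$$

The first constraint in (3) gives $\sum_az_a^j\le\tau^jn$.

**Step 1: a path with fixed power sums.** Let $y(0)$ be the eigenvalues of a matrix from the Gaussian unitary ensemble (GUE), independent of $U$ and scaled to have limiting spectrum $[-2,2]$. Let $\mathcal G$ be the event that $\|y(0)\|_\infty\le3$ and that the Hankel matrix

$$\Big(\frac1n\sum_ay_a(0)^{i+l}\Big)_{0\le i,l\le j}$$

has least eigenvalue at least $2c_j$. The corresponding matrix for the semicircle law is positive definite. By Wigner's theorem and the convergence of the extreme eigenvalues [2, Chapter 2], $\mathbb P(\mathcal G)\to1$ for some $c_j>0$.

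Off $\mathcal G$, keep $y(t)$ constant. On $\mathcal G$, label $2K$ of the coordinates as $a^+,a^-$ for $a\le K$, and move them by

$$y_{a^\pm}(t)=(1-t)\,y_{a^\pm}(0)\pm tz_a,\qquad0\le t\le1.$$

For $0\le i\le j$, let $r_i(t)$ be their contribution to $\frac1n\sum\dot y\,y^i$. The sum $y_{a^+}^{i+1}+y_{a^-}^{i+1}$ is a polynomial in $z_a$ of degree at most $j$. For $i=j$ this holds because $j+1$ is odd, so the leading terms cancel. Hence

$$|r_i(t)|\le\frac{C_j}n\sum_{a\le K}(1+z_a)^j\le C_j\tau.$$

Move the remaining coordinates, which we call the bulk, by $\dot y_a=\sum_{l=0}^j\beta_ly_a^l$. Here $\beta=-\mathcal H^{-1}r(t)$, and $\mathcal H$ is the current Hankel matrix with the sum restricted to the bulk.

As long as no bulk coordinate has moved by more than $\sqrt\tau$, the matrix $\mathcal H$ is within $C_j\sqrt\tau$ of the original Hankel matrix. For small $\tau$, its least eigenvalue is then at least $c_j$, and the bulk speeds are at most $C_j\tau<\sqrt\tau$. So the solution exists on $[0,1]$, with $|y_a|\le4$ and $|\dot y_a|\le1$ in the bulk. By construction, summing over all $n$ coordinates,

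$$\sum_a\dot y_a(t)\,y_a(t)^i=0\qquad(0\le i\le j).\tag{18}$$

Set $\lambda(t)=\gamma\sqrt\rho\,y(t)$. The prior is $P=P(U\Lambda(1)U^*)$.

**Step 2: indistinguishability.** The matrix $U\Lambda(0)U^*$ is a multiple of a GUE matrix. So the edge probabilities at time 0 are independent with mean $\rho/2$, and the graph has exactly the law $\mathrm{IER}(Q)$.

On $\mathcal G$, both $|\lambda_a(t)|$ and $|\dot\lambda_a(t)|$ are bounded by $\mu_a$, where $\mu_a=4\gamma\sqrt\rho$ in the bulk and $\mu_{a^\pm}=\gamma\sqrt\rho\,(4+z_a)$. The second constraint in (3) and the assumption $\rho\le n^{-2/(j+2)}$ give

$$\|\mu\|_{j+2}\le4\gamma\sqrt\rho\,n^{1/(j+2)}+2\gamma\tau\|s\|_{j+2}/\sqrt d\le6\gamma.$$

Apply Lemma D.2 with $v=\dot\lambda(t)$. By (18), $m_i=0$ for $i\le j$. For $i\ge j+1$ we have $|m_i|\le\|\mu\|_{i+1}^{i+1}\le(6\gamma)^{i+1}$. Therefore

$$|F(\lambda(1))-F(\lambda(0))|\le\sum_{i\ge j+1}(12A\gamma)^{i+1}+\frac{6\gamma}n\le\delta$$

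for small $\gamma$. This holds for every $f$. Averaging over $y(0)$ shows that the law of $G$ under the prior is within total variation distance $\delta$ of $\mathrm{IER}(Q)$.

**Step 3: separation in mean.** Fix $y(0)$ in $\mathcal G$ and write $\lambda=\lambda(1)$. Then

$$\lambda_{a^\pm}=\pm\sigma_a,\quad\text{where }\sigma_a=\gamma\tau s_a/\sqrt d,\qquad\text{and}\qquad\|\lambda\|_2^2\le18\gamma^2\rho n.$$

We need two moments of $(UDU^*)_{uv}$ for real diagonal $D$ and $u\ne v$. Given row $u$ of $U$, row $v$ is uniform on the unit sphere of its orthogonal complement. This gives

$$\mathbb E|(UDU^*)_{uv}|^4\le C\|D\|_2^4/n^4.$$

If $D$ is traceless, then $UDU^*$ is isotropic in the space of traceless Hermitian matrices, so

$$\mathbb E\big(\operatorname{Re}(UDU^*)_{uv}\big)^2=\frac{\|D\|_2^2}{2(n^2-1)}.$$

Let $Y_a=U(E_{a^+a^+}-E_{a^-a^-})U^*$. Fix $u\ne v$, put $\zeta=\operatorname{Re}(Y_a)_{uv}$, and write $x=x_{uv}(U\Lambda U^*)=B+\omega\sigma_a\zeta$. Exchanging columns $a^+$ and $a^-$ of $U$ preserves $B$ and negates $\zeta$. Using this symmetry and the inequality $\cos B\cdot\frac{\sin t}t\ge1-B^2-t^2$, we get

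$$\mathbb E[\zeta\sin x]=\mathbb E[\zeta\cos B\,\sin(\omega\sigma_a\zeta)]\ge\omega\sigma_a\big(\mathbb E\zeta^2-\mathbb E\zeta^2x^2\big).$$

The moment bounds give $\mathbb E\zeta^2=1/(n^2-1)$, $\mathbb E\zeta^4\le C/n^4$ and $\mathbb Ex^4\le C\gamma^4$. Hence $\mathbb E\zeta^2x^2\le C\gamma^2/n^2$. Summing over $u\ne v$, we find that for small $\gamma$,

$$\mathbb E_U\operatorname{tr}(\theta Y_a)\ge\frac{\rho\omega\sigma_a}8=\frac{\gamma\tau s_a}8.$$

Each $\operatorname{tr}(\theta Y_a)$ is the difference of the diagonal entries $a^+$ and $a^-$ of $U^*\theta U$. By (F1) and Jensen's inequality,

$$\mathbb E_U\Phi(\theta)\ge\frac{\gamma\tau}{16}\Phi(s_1,\dots,s_K)\ge c_1\varepsilon_\Phi,\qquad c_1=c_1(j,\eta)>0.$$

**Step 4: conclusion.** Every matrix $Z$ satisfies $\Phi(Z)\le\Phi(e_1)\|Z\|_1\le\sqrt n\,\Phi(e_1)\|Z\|_2$. The map $U\mapsto\theta$ is Lipschitz in the Hilbert–Schmidt norm, with constant at most $\rho\omega\|\lambda\|_\infty/2\le\sqrt d$. By (F3),

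$$\operatorname{Var}_U\Phi(\theta)\le Cd\,\Phi(e_1)^2.$$

Choose $C_1=C_1(j,\eta)$ large. If $\varepsilon_\Phi\ge C_1\sqrt d\,\Phi(e_1)$, then Chebyshev's inequality and $\mathbb P(\mathcal G)\to1$ give $\Phi(\theta)\ge c_1\varepsilon_\Phi/2$ with probability at least $1-\delta$. Step 2 and (F4) then prove the claim.

Otherwise $\varepsilon_\Phi<C_1\Phi(\sqrt d\,e_1)$, and the claim follows from Proposition C.1 applied to $\sqrt d\,e_1$. $\square$

## E PROOFS OF THE REMAINING RESULTS

*Proof of (4).* The upper bound follows from Theorem 2.3(a) and $\Phi(\theta)\le\|\theta\|_\infty\Phi(I)$.

For the lower bound, use the prior (1), under which $G$ has exactly the law $\mathrm{IER}(Q)$. Here $\|\theta\|_2^2\asymp\rho^2n^2$, and (F2) gives $\|\theta\|_\infty\lesssim\rho\sqrt n$ with probability tending to one. On that event, $\|\theta\|_1\ge\|\theta\|_2^2/\|\theta\|_\infty\gtrsim\rho n^{3/2}$. Averaging over permutations of the singular values gives $\Phi(\theta)\ge\|\theta\|_1\Phi(I)/n$. Now apply (F4). $\square$

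*Proof of Theorem 2.2.* Suppose first that $r\le j$. The lower bound is (4). Let $k$ be the least even integer with $k\ge r$. Then $k\le j$, so $\sqrt d\le\rho n^{1/2+1/k}$. Since $\|\theta\|_k\ge n^{1/k-1/r}\|\theta\|_r$, the condition $\|\theta\|_r\ge C\rho n^{1/2+1/r}$ implies (7).

Suppose next that $r>j$. Then $j$ takes finitely many values and $j+2<r+2$,  so Theorem 2.1 and its proof apply with constants depending only on $r$ and $\eta$. It remains to compute $\max_{s\in\mathcal K}\|s\|_r$. Put $\nu=n\rho^{j/2}\in[1,1/\rho)$. The constraints in (3) read

$$\|s\|_j^j\le\nu d^{j/2},\qquad\|s\|_{j+2}^{j+2}\le d^{(j+2)/2}.$$

For $r\ge j+2$, the maximum is $\sqrt d$, attained at $\sqrt d\,e_1$. For $j<r<j+2$, Hölder's inequality gives

$$\|s\|_r^r\le\big(\|s\|_j^j\big)^{(j+2-r)/2}\big(\|s\|_{j+2}^{j+2}\big)^{(r-j)/2}\le d^{r/2}\nu^{(j+2-r)/2}.$$

The vector with $\lfloor\nu^{(j+2)/2}\rfloor\le n$ entries equal to $\sqrt{d/\nu}$, and all other entries zero, lies in $\mathcal K$. It attains this bound within a factor 2. $\square$

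*Proof of Theorem 3.2.* Assume $\Omega\ne0$. Expanding the traces shows that $\|\theta\|_4\le\|\Omega\|_4$ and $\|W\|_4\le2\|\Omega\|_4$. Also $\|\theta\|_{4,2}\le\|\Omega\|_{4,2}$. The upper bound follows from these inequalities and Theorem 3.1.

For the lower bound, take $Q=\Omega/2$. First let the entries $p_e$ be independent and uniform on $\{0,\Omega_e\}$. Then $G$ has the law $\mathrm{IER}(Q)$, while $\|\theta\|_4\ge\|\theta\|_{4,2}=\|\Omega\|_{4,2}/2$. This gives the second term.

For the first term, keep only the entries of $\Omega$ that cross a uniformly random bipartition of the vertices. The resulting matrix has mean $\Omega/2$. So some bipartition gives a matrix $\Omega'$ with $\|\Omega'\|_4\ge\|\Omega\|_4/2$. With independent uniform signs $t_u$, put

$$\theta_{uv}=\frac a2\,\Omega'_{uv}t_ut_v,\qquad a^2=\min\{1,\tau/\|\Omega\|_4\}.$$

Then $\|\theta\|_4\ge a\|\Omega\|_4/4$.

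By (6), $1+\chi^2$ is at most the sum of $\prod_{e\in S}a^2\Omega'_e$ over edge sets $S$ in which all degrees are even. We use the standard decomposition of such sets into edge-disjoint cycles (see, for example, [10]). Since $\Omega'$ is bipartite, only even cycles of length at least 4 contribute. Hence

$$\log(1+\chi^2)\le\sum_{k\ge4\text{ even}}a^{2k}\operatorname{tr}\big((\Omega')^k\big)\le\sum_{k\ge4}\tau^k.$$

Take $\tau=\tau(\eta)$ small and apply (F4). $\square$
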